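# Semidefinite Reformulation of a Robust Nash-Cournot Game: Size Lower Bounds for Tensor Norms and the Matrix Cube

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how large a semidefinite program, with the data entering only its objective, must be in order to approximate a worst-case cost. For fixed $p\ge3$, approximating the spectral norm of $q\times\dots\times q$ tensors of order $p$ within a factor $K$ requires size $\exp\Omega(\Delta/\log^2(2+\Delta))$, where $\Delta=q/K^{4/(p-2)}$. The bound holds even on average over Gaussian tensors, and there it is tight up to logarithmic factors in the exponent once $K$ exceeds a constant. The same lower bound applies to the robustness premium in certain Nash-Cournot games with nonseparable polynomial costs. We also show that, for every fixed rank $\mu\ge2$, improving the constant in the matrix cube theorem of Ben-Tal and Nemirovski for matrices of order $q$ requires size $\exp\Omega(q/\log^2q)$.

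**Key words:** *robust Nash-Cournot equilibria, semidefinite lifts, tensor norms, matrix cube*

**Mathematics Subject Classification:** *90C22, 90C17, 91A10, 68Q17*

## 1 Introduction

Consider players who each send one unit of flow over $m$ parallel links. A player who chooses the flow $x$, while the opponents send $w$, pays $x^\top t(x+w)$, where $t$ is the vector of link costs. If $t$ and $w$ are known only approximately, a cautious player minimizes the largest cost consistent with this knowledge. A profile in which everyone does so is a robust Nash-Cournot equilibrium.

For linear $t$, Han, Lo, Sun and Yang [12] turned the player's problem into a second-order cone program, exactly for some uncertainty sets and by relaxation for others. Nishimura, Hayashi and Fukushima [20] obtained semidefinite programs for quadratic games in which both the cost matrices and the opponents' strategies vary in Euclidean balls. Link costs in traffic models, however, are usually nonlinear. In this paper we ask whether any small conic reformulation, even a crude one, exists in general for polynomial costs.

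Maximizing a polynomial over a ball includes computing the spectral norm of a tensor $X\in(\mathbb R^q)^{\otimes p}$,
$$\|X\|_\otimes=\max\{\langle X,y_1\otimes\dots\otimes y_p\rangle : |y_1|=\dots=|y_p|=1\}.$$
For $p=2$ this is a small semidefinite program. We prove that for $p\ge3$ every semidefinite program of polynomial size loses a factor $q^{(p-2)/4-o(1)}$, and that any constant factor requires size $\exp(q^{1-o(1)})$. For Gaussian tensors we determine the whole trade-off between these extremes, up to logarithmic factors in the exponent.

For the sum-of-squares hierarchy, upper bounds on random tensors were given in [5, 22, 24] and lower bounds in [5, 16, 21]. Our bound applies to every semidefinite lift. Superpolynomial lower bounds for general lifts of explicit sets began with Lee, Raghavendra and Steurer [19] and were carried over to separable quantum states in [10, 13]. Exponential bounds were recently obtained in [17, 26]. We know of no earlier bound for general lifts that gives the trade-off above.

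When the uncertain coefficients lie in intervals, as in the entrywise model of [12], the standard tool is the matrix cube theorem [3]. Its constant is known to be sharp for the particular relaxation used there [15]. Related constants, including Nesterov's $\pi/2$, are NP-hard to improve [7]. We show, without complexity assumptions, that improving the matrix cube constant requires a lift of nearly exponential size.

Both results follow from one principle, Theorem 3.5: if a good solution can be planted in Gaussian data without being noticed by polynomials of low degree, then no small lift can exclude it. The idea of converting plantings into lower bounds comes from pseudo-calibration [2], and the plantings we use are adapted from [1, 18]. The analytic step follows the plan of [26, Theorem 3.4], which shows that a noisy positive semidefinite function on the Boolean cube is close to a positive semidefinite polynomial. We give a complete proof of the Gaussian statement that we need.

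Section 2 fixes the definitions, Section 3 proves the principle, and Section 4 applies it. Section 5 states what remains open.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\mathbb S^r$ for the symmetric matrices of order $r$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on parameters declared to be fixed.

### 2.1 Robust Costs and Their Reformulations

Let $\Omega=\{x\in\mathbb R^m_+:\mathbf 1^\top x=1\}$, and let the link costs $t_\xi$ depend affinely on $\xi\in\mathbb R^q$. Given the opponents' flow $w$, the nominal and robust costs are
$$f(x)=x^\top t_0(x+w),\qquad \tilde f(x)=\max\{x^\top t_\xi(x+w+\delta):|\xi|\le1,\ |\delta|\le\rho,\ \mathbf 1^\top\delta=0\}.$$
We call $\tilde f-f$ the *robustness premium*. A function $\hat f$ on $\Omega$ is a *$K$-approximate reformulation* if, for some $a>0$,
$$a(\tilde f-f)\le\hat f-f\le Ka(\tilde f-f).\tag{2.1}$$
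Conservative approximations correspond to $a=1$, and exact reformulations to $a=K=1$.

### 2.2 Semidefinite Lifts

A convex set $\mathcal C$ has a *lift of size $N$* if it is an affine image of an affine section of the cone $\mathbb S^N_+$. Linear and second-order cone formulations are special cases. The size of a reformulation is that of a lift of its epigraph. We write $h_{\mathcal C}(X)=\sup_{Y\in\mathcal C}\langle X,Y\rangle$.

The following lemma is standard [11].

**Lemma 2.1.** *Suppose that $\mathcal C$ has a lift of size $N$. Then there are measurable maps $U,V$ into $\mathbb S_+^{N+1}$ such that $\phi(Y)=\operatorname{tr}U(Y)V(\phi)$ for all $Y\in\mathcal C$ and all affine functions $\phi$ that are nonnegative on $\mathcal C$.*

*Proof.* Pass to the smallest face of $\mathbb S_+^N$ containing the section, so that Slater's condition holds. By duality, $\phi(Y)=\operatorname{tr}U_0V_0+v$ with $V_0\succeq0$ and $v\ge0$, where $U_0$ is any preimage of $Y$. Take $U=\operatorname{diag}(U_0,1)$ and $V=\operatorname{diag}(V_0,v)$. All the conditions are semialgebraic, so the choices can be made semialgebraically. □

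### 2.3 Gaussian Noise

Give $\mathbb R^M$ the standard Gaussian measure. For matrix-valued functions put $\langle F,G\rangle=\mathbb E\operatorname{tr}FG$ and $\|F\|^2=\langle F,F\rangle$, and put $\|F\|_4^4=\mathbb E|F|^4$. The noise semigroup is
$$P_sF(x)=\mathbb E_zF(e^{-s}x+\sigma_sz),\qquad \sigma_s^2=1-e^{-2s},$$
where $z$ is standard Gaussian. It multiplies the Hermite component $\Pi_kF$ of degree $k$ by $e^{-ks}$, and it preserves positive semidefiniteness.

The proof of the next lemma uses a device familiar from [8].

**Lemma 2.2.** *Fix $s>0$. There is $\theta<1$ such that, for every $g\in L^4$ with values in a Euclidean space and every $D$, some polynomial $b$ of degree at most $D$ satisfies $\|P_sg-b\|_4\le C\theta^D\|g\|_4$.*

*Proof.* By Weissler's theorem [25], $T_z=\sum_kz^k\Pi_k$ is a contraction on complex $L^4$ whenever $z$ lies in the lens $|z\pm i/\sqrt3|<2/\sqrt3$. Pairing with a complex Gaussian vector extends this to vector-valued functions.

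Let $\varphi$ map the unit disc conformally onto the lens, with $\varphi(0)=0$ and $\varphi'(0)>0$. Its Taylor coefficients are real, and $e^{-s}=\varphi(\theta)$ for some $\theta\in(0,1)$. For polynomial $g$, expand $T_{\varphi(\zeta)}g=\sum_k\zeta^kg_k$. Each $g_k$ is a real combination of $\Pi_0g,\dots,\Pi_kg$, and Cauchy's formula gives $\|g_k\|_4\le\|g\|_4$. Take $b=\sum_{k\le D}\theta^kg_k$. The general case follows by density. □

## 3 From Plantings to Lower Bounds

### 3.1 Positivity after Noise

We first show that any amount of noise, however small, allows a square to be split off so that the norm drops by a constant factor.

**Lemma 3.1.** *Let $F\succeq0$, $\|F\|=1$, $A=F^{1/2}$ and $s>0$. Then $R=P_sF-(P_sA)^2$ satisfies $R\succeq0$ and $\|R\|\le0.7$.*

*Proof.* The matrix $R$ is a conditional variance, so $R\succeq0$. Put $b=\|P_sF\|^2\le1$ and $G=(P_sA)^2$. Since $\langle R,G\rangle\ge0$, we have $\|R\|^2\le b-\|G\|^2$.

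For positive semidefinite matrices $U,V$,
$$2\operatorname{tr}U^2V^2\le\operatorname{tr}U^3V+\operatorname{tr}UV^3.$$
This follows by expanding in the two eigenbases and using $2u^2v^2\le u^3v+uv^3$. Apply it to the values of $A$ at two $e^{-s}$-correlated Gaussian points. Together with Hölder's inequality for traces and $\mathbb E\operatorname{tr}A^4=1$, it gives
$$b\le\langle F,P_sF\rangle\le\langle A^3,P_sA\rangle\le\big(\mathbb E\operatorname{tr}(P_sA)^4\big)^{1/4}=\|G\|^{1/2}.$$
Hence $\|R\|^2\le b-b^4<0.49$. □

When $s$ is small, $P_sA$ has been smoothed very little, so we must follow its square under further noise. Let $H_\alpha$ be the orthonormal Hermite polynomials. For an $\mathbb S^r$-valued function $A\in L^2$, define $A^s_\alpha$ and $Q_k^s$ by
$$A(e^{-s}x+\sigma_sz)=\sum_\alpha A_\alpha^s(x)H_\alpha(z),\qquad Q_k^s=\sum_{|\alpha|=k}(A_\alpha^s)^2\succeq0.$$

**Lemma 3.2.** *We have $\sum_kQ_k^s=P_s(A^2)$. If $\sigma_{s'}^2=2\sigma_s^2$, then*
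$$P_{s'-s}Q_k^s=\sum_{l\ge k}2^{-l}\binom lkQ_l^{s'},\qquad A_\alpha^{s'}=2^{|\alpha|/2}P_{s'-s}A_\alpha^s.\tag{3.1}$$

*Proof.* If $z,z'$ are standard Gaussian vectors with correlation $\lambda\in[0,1]$, then
$$\sum_k\lambda^kQ_k^s(x)=\mathbb E\,A(e^{-s}x+\sigma_sz)A(e^{-s}x+\sigma_sz').$$
Taking $\lambda=1$ proves the first claim. Applying $P_{s'-s}$ replaces $e^{-s}x$ by $e^{-s'}x$ and adds the same independent noise, of variance $\sigma_s^2$, to both arguments. The correlation becomes $(1+\lambda)/2$, and comparing powers of $\lambda$ gives the first identity in (3.1).

For polynomial $A$, integration by parts gives $A^s_\alpha=\sigma_s^{|\alpha|}P_s\partial^\alpha A/\sqrt{\alpha!}$. This implies the second identity, which extends to $L^2$ by density. □

**Proposition 3.3.** *Fix $\tau>0$, and let $D\ge2$. Suppose that $\Lambda\in L^2$ is $\mathbb S^r$-valued and that $\langle\Lambda,B^2\rangle\ge0$ for every $\mathbb S^r$-valued polynomial $B$ of degree at most $D$. Then every $F\succeq0$ in $L^2$ satisfies*
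$$\langle\Lambda,P_\tau F\rangle\ge-C\sqrt r\,e^{-cD/\log^2D}\,\|\Lambda\|\,\|F\|.$$

*Proof.* Assume $\|\Lambda\|=1$, and define
$$\eta(s)=\sup\{-\langle\Lambda,P_sF\rangle:F\succeq0,\ \|F\|\le1\}\in[0,1].$$
Let $J\ge1$ be an integer, to be chosen below. For $0\le j\le J$, define times $s_j$ and thresholds $k_j$ by
$$\sigma_{s_j}^2=2^{j-J}\sigma_{\tau/2}^2,\qquad k_j=16J(J+j)2^j.$$
Then $s_J=\tau/2$, and concavity of $s\mapsto\sigma_s^2$ gives $s_j\le2^{j-J}\tau/2$.

*Step 1: a decomposition.* Let $F\succeq0$, $\|F\|=1$ and $A=F^{1/2}$. Put
$$G_0=Q_0^{s_0}=(P_{s_0}A)^2,\qquad R_0=P_{s_0}F-G_0.$$
By Lemma 3.1, $R_0\succeq0$ and $\|R_0\|\le0.7$.

Suppose that $G_{j-1}$ is a combination of the $Q_k^{s_{j-1}}$, $k\le k_{j-1}$, with coefficients in $[0,1]$. By (3.1),
$$P_{s_j-s_{j-1}}G_{j-1}=\sum_lw_lQ_l^{s_j},\qquad 0\le w_l\le\Pr\{\operatorname{Bin}(l,\tfrac12)\le k_{j-1}\}.$$
Let $G_j$ be the sum over $l\le k_j$, and let $R_j$ be the rest. For $l>k_j$, Hoeffding's inequality gives
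$$w_l\le\exp\Big(-\frac{(k_j-2k_{j-1})^2}{2k_j}\Big)\le e^{-4\cdot2^j}.$$
Thus $0\preceq R_j\preceq e^{-4\cdot2^j}P_{s_j}F$, and so $\|R_j\|\le e^{-4\cdot2^j}$. For every $s\ge s_J$ we obtain
$$P_sF=P_{s-s_J}G_J+\sum_{j=0}^JP_{s-s_j}R_j.\tag{3.2}$$

*Step 2: $G_J$ is close to a sum of squares of low degree.* Write $G_J=\sum_{|\alpha|\le k_J}a_\alpha^2$, where $a_\alpha=\sqrt{w_{|\alpha|}}\,A_\alpha^{s_J}$. By Lemma 3.2, the family $a=(a_\alpha)$ equals $P_{s_J-s_{J-1}}g$ for a family $g$ with
$$|g|^2\le2^{k_J}\operatorname{tr}P_{s_{J-1}}F,\qquad\text{hence}\qquad \|g\|_4^2\le2^{k_J}\sqrt r.$$
The time $s_J-s_{J-1}$ depends only on $\tau$. Lemma 2.2 therefore provides $\mathbb S^r$-valued polynomials $b_\alpha$ of degree at most $D$ such that
$$\Big\|G_J-\sum_\alpha b_\alpha^2\Big\|\le\|a-b\|_4\,(\|a\|_4+\|b\|_4)\le\varepsilon:=C2^{k_J}\theta^D\sqrt r.$$
By the first claim of Lemma 3.2, $P_{s-s_J}(b_\alpha^2)$ is again a sum of squares of $\mathbb S^r$-valued polynomials of degree at most $D$. Hence $\langle\Lambda,P_{s-s_J}G_J\rangle\ge-\varepsilon$.

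*Step 3: a recursion.* Pairing (3.2) with $\Lambda$ gives
$$\eta(s)\le0.7\,\eta(s-s_0)+\sum_{j=1}^Je^{-4\cdot2^j}\eta(s-s_j)+\varepsilon,\qquad s\ge\tau/2.\tag{3.3}$$
Let $\omega=2^J/(2\tau)$, so that $\omega s_j\le2^j/4$. We claim that
$$\eta(s)\le e^{-\omega(s-\tau/2)}+4\varepsilon\qquad\text{for all }s\ge0.$$
This is clear for $s\le\tau/2$. For larger $s$ it follows from (3.3) by induction on $\lceil s/s_0\rceil$, because
$$0.7e^{1/4}+\sum_{j\ge1}e^{-3.75\cdot2^j}<1,\qquad 0.7+\sum_{j\ge1}e^{-4\cdot2^j}<\tfrac34.$$
In particular $\eta(\tau)\le e^{-2^J/4}+4\varepsilon$.

Choose the largest $J$ for which $k_J=32J^22^J$ satisfies $(2e)^{k_J}\theta^D\le1$. Then $\varepsilon\le C\sqrt r\,e^{-k_J}$ and $2^J\ge cD/\log^2D$, which proves the result. If no such $J$ exists, then $D$ is bounded and the result follows from $\eta\le1$. □

**Remark.** The Boolean theorem of [26] has no logarithmic loss, and we claim no improvement on it. We do not use that theorem below.

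### 3.2 Quiet Plantings

**Definition 3.4.** A *planting* consists of a random variable $y$ with finitely many values and, for each value, a probability measure $\nu_y$ on $\mathbb R^M$ with finite moments. Let $L_y$ be the polynomial of degree at most $2D$ such that $\langle L_y,\phi\rangle=\int\phi\,d\nu_y$ for all polynomials $\phi$ of degree at most $2D$. The planting is *$D$-quiet* if $\mathbb E|\langle L_y,L_{y'}\rangle|\le4$, where $y'$ is an independent copy of $y$.

In the next theorem, $\phi_y(X)$ is the value of the solution $y$ on the data $X$, and $h(X)$ is the upper bound that a lift certifies.

**Theorem 3.5.** *Fix $\tau>0$, and consider a $D$-quiet planting with $D\ge2$. Let $h\in L^2$, and let $\phi_y$ be polynomials of degree at most $2D$ with $|\phi_y|\le h$. Suppose that*
$$h(X)-\phi_y(X)=\operatorname{tr}F(X)G(y)$$
*for measurable maps $F,G$ into $\mathbb S_+^r$. Then, for every real number $h_0$,*
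$$\mathbb E_y\int P_\tau\phi_y\,d\nu_y\le h_0+2\|h-h_0\|+Cr^2e^{-cD/\log^2D}\|h\|.\tag{3.4}$$

*Proof.* We begin with a rescaling of the kind used in [6]. Restrict all matrices to the span of the ranges of the $G(y)$. Let $\bar G$ maximize the determinant over their convex hull. Replacing $G$ by $\bar G^{-1/2}G\bar G^{-1/2}$ and $F$ by $\bar G^{1/2}F\bar G^{1/2}$, we may assume that $\bar G=I$.

The optimality condition gives $\operatorname{tr}G(y)\le r$. Moreover, $\operatorname{tr}F(X)$ is a convex combination of the numbers $h(X)-\phi_y(X)$, so $\|F\|\le2\|h\|$.

Put $\Lambda=\mathbb E_yL_yG(y)$. Then
$$\|\Lambda\|^2=\mathbb E\,\langle L_y,L_{y'}\rangle\operatorname{tr}G(y)G(y')\le4r^2.$$
If $B$ is a symmetric matrix polynomial of degree at most $D$, then
$$\langle\Lambda,B^2\rangle=\mathbb E_y\int\operatorname{tr}\big(G(y)B^2\big)\,d\nu_y\ge0.$$
With $\bar L=\mathbb E_yL_y$, Proposition 3.3 now gives
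$$\langle\bar L,P_\tau h\rangle-\mathbb E_y\int P_\tau\phi_y\,d\nu_y=\langle\Lambda,P_\tau F\rangle\ge-Cr^2e^{-cD/\log^2D}\|h\|.$$
Finally, $\bar L$ has mean 1 and norm at most 2, so $\langle\bar L,P_\tau h\rangle\le h_0+2\|h-h_0\|$. □

## 4 The Size of Semidefinite Reformulations

### 4.1 Tensor Norms

Fix $p\ge3$. For $K\ge1$ put
$$\Delta=q/K^{4/(p-2)}.$$
Let $\mathcal Y$ be the set of rank-one tensors of unit length in $(\mathbb R^q)^{\otimes p}$, and let $\mathcal B$ be the unit ball of $\|\cdot\|_\otimes$. Let $X$ have independent standard Gaussian entries. A standard net argument gives $c\sqrt q\le\mathbb E\|X\|_\otimes\le C\sqrt q$.

**Theorem 4.1.** *Suppose that $\mathcal C$ has a lift of size $N$ and that either*

(a) *$\mathcal Y\subseteq\mathcal C$ and $\mathbb Eh_{\mathcal C}(X)\le K\sqrt q$, or*

(b) *$\mathcal B\subseteq\mathcal C\subseteq K\mathcal B$.*

*Then*
$$\log(2N)\ge\frac{c\,\Delta}{\log^2(2+\Delta)}.\tag{4.1}$$

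*Proof.* Let $h=h_{\mathcal C}$ in case (a) and $h=K\|\cdot\|_\otimes$ in case (b). In both cases $h(X)-\langle X,y\rangle$, for $y\in\mathcal Y$, has a positive semidefinite factorization of order $N+1$:

- In case (a), apply Lemma 2.1 to the point $y$ and the function $h(X)-\langle X,\cdot\rangle$.
- In case (b), apply it to the point $X/\|X\|_\otimes$ and the function $K-\langle\cdot,y\rangle$, and multiply by $\|X\|_\otimes$.

In both cases $h$ is the support function of a set containing the origin. If $R$ is the supremum of the lengths of its points, then $\mathbb Eh\ge R/\sqrt{2\pi}$, while the Gaussian Poincaré inequality gives $\operatorname{Var}h\le R^2$. Hence $\|h\|\le3\,\mathbb Eh\le H:=CK\sqrt q$.

Let $y=y_1\otimes\dots\otimes y_p$, with the $y_l$ independent and uniform on $\{\pm q^{-1/2}\}^q$. Let $\nu_y$ be the law of $X+\lambda y$, where $\lambda=3eH$. Since $\int H_\alpha\,d\nu_y=(\lambda y)^\alpha/\sqrt{\alpha!}$,
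$$\langle L_y,L_{y'}\rangle=\sum_{k=0}^{2D}\frac{\lambda^{2k}}{k!}\prod_{l=1}^p\langle y_l,y_l'\rangle^k.$$
Khintchine's inequality gives $\mathbb E|\langle y_l,y_l'\rangle|^k\le(k/q)^{k/2}$. So for $k\ge1$ the $k$th term has expected absolute value at most
$$\Big(\frac{e\lambda^2}{k}\Big(\frac kq\Big)^{p/2}\Big)^k=\Big(CK^2\Big(\frac kq\Big)^{(p-2)/2}\Big)^k.$$
With $D=\lfloor c\Delta\rfloor$, this is at most $2^{-k}$ for all $k\le2D$. The planting is therefore $D$-quiet.

If $D<2$, then $\Delta$ is bounded and (4.1) is trivial. Otherwise, apply (3.4) with $\phi_y=\langle\cdot,y\rangle$, $\tau=1$ and $h_0=0$. Its left side is $\lambda/e=3H$, so
$$1\le C(N+1)^2e^{-cD/\log^2D}.$$
This implies (4.1). □

In case (a) the exponent $4/(p-2)$ cannot be improved. Bounds of the following type are known [5, 22, 24]. We include a proof in the form of a lift, using operators like those of Hastings [14].

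**Theorem 4.2.** *If $K$ exceeds a constant depending on $p$, then some $\mathcal C$ satisfying (a) has a lift of size $N$ with*
$$\log N\le C\big(\Delta\log^3K+\log(2q)\big).$$

*Proof.* Let $1\le d\le q$, $\ell=d\log(eq/d)$ and $k=\lfloor p/2\rfloor$. Note that $\log(eq)\le\ell\le q$. Consider the forms of degree $d$ in variables $a,b\in\mathbb R^q$, with the inner product for which multiplication by a variable is adjoint to differentiation. The operators
$$E_{ij}=(a_i\partial_{b_j}+b_j\partial_{a_i})/d$$
are symmetric. For unit vectors $y,y'$, the normalized form $\psi$ proportional to $(y^\top a+y'^\top b)^d$ satisfies $\langle\psi,E_{ij}\psi\rangle=y_iy'_j$.

Let $n_a,n_b$ be the degree operators in $a$ and $b$. From $(S+S^\top)^2\preceq2(S^\top S+SS^\top)$ we get
$$\sum_{i,j}E_{ij}^2\preceq\frac2{d^2}\big(n_b(n_a+q)+n_a(n_b+q)\big)\preceq\frac{4q}dI.$$
Taking $k$-fold tensor products gives symmetric matrices $E_\iota$, $\iota\in[q]^{2k}$, of an order $n$ with $\log n\le C\ell$. They satisfy $\sum E_\iota^2\preceq\sigma^2I$, where $\sigma^2=(4q/d)^k$. Every unit rank-one tensor of order $2k$ has the form $(\langle\psi,E_\iota\psi\rangle)_\iota$ for a unit vector $\psi$.

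Write $T(X)=\sum X_\iota E_\iota$. We use the following bound from [23], for independent standard Gaussians $g_i$ and matrices $S_i\in\mathbb S^n$:
$$\mathbb E\lambda_{\max}\Big(\sum g_iS_i\Big)\le\Big(2\log n\,\Big\|\sum S_i^2\Big\|_{\rm op}\Big)^{1/2}.\tag{4.2}$$

*Even $p$.* Take $\mathcal C=\{(\operatorname{tr}UE_\iota)_\iota:U\succeq0,\ \operatorname{tr}U=1\}$. Then $\mathcal Y\subseteq\mathcal C$, and (4.2) gives $\mathbb Eh_{\mathcal C}\le C\sigma\sqrt\ell$.

*Odd $p$.* Regard tensors as $q\times q^{2k}$ matrices. Let $\mathcal C$ consist of those $Y$ for which there are $U\succeq0$, $V$ and $W$, each of trace 1, with
$$\begin{pmatrix}V&Y\\Y^\top&W\end{pmatrix}\succeq0,\qquad W_{\iota\iota'}=\operatorname{tr}U(E_\iota\otimes E_{\iota'}).$$
The choice $U=\psi\psi^\top\otimes\psi\psi^\top$ shows that $\mathcal Y\subseteq\mathcal C$. Let $X_l$ be the rows of $X$, and let $T_l=T(X_l)$. By the Cauchy-Schwarz inequality,
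$$\langle X,Y\rangle^2\le\sum_lX_l^\top WX_l\le q+\lambda_{\max}\Big(\sum_l\big(T_l\otimes T_l-\mathbb E\,T_l\otimes T_l\big)\Big).$$
Use Jensen's inequality to replace the inner expectation by an independent copy $T_l'\otimes T_l'$, and rotate each pair $(T_l,T_l')$ by $45^\circ$. Then apply (4.2) conditionally on the $T_l'$. This gives
$$\mathbb Eh_{\mathcal C}^2\le q+2\,\mathbb E\lambda_{\max}\Big(\sum_lT_l\otimes T_l'\Big)\le q+C\sigma\sqrt\ell\;\mathbb E\Big\|\sum_lT_l^2\Big\|_{\rm op}^{1/2}.$$

To bound the last factor, note that multiplication by $T$ is the sum of $\sum E_\iota\partial_\iota$ and its adjoint in Gaussian $L^2$. Each has norm at most $\sigma\sqrt j$ on vector-valued polynomials of degree less than $j$. Thus $\mathbb ET^{2j}\preceq(4\sigma^2)^jj!\,I$, and so $\mathbb E\exp(T^2/8\sigma^2)\preceq2I$. The Golden-Thompson inequality now gives
$$\mathbb E\operatorname{tr}\exp\Big(\sum_lT_l^2/8\sigma^2\Big)\le n2^q.$$
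Hence $\mathbb E\|\sum T_l^2\|_{\rm op}\le C\sigma^2q$, and $\mathbb Eh_{\mathcal C}^2\le q+C\sigma^2\sqrt{q\ell}$.

In both cases $\log N\le C\ell$ and
$$\mathbb Eh_{\mathcal C}\le C\sqrt q\,(q/d)^{(p-2)/4}\sqrt{\log(eq/d)}.$$
Take $d=\lceil C_1\Delta\log^2K\rceil$ with $C_1$ large. This is at most $q$ when $K$ is large, and it gives both required bounds. □

### 4.2 Uncertainty in the Opponents' Strategies

We return to the game of Section 2.1, with $p\ge3$ fixed.

**Assumption 4.3.** One of the following holds.

(a) The link costs are known exactly and are polynomials of degree $p$.

(b) The link costs are polynomials of degree $p-1$ whose coefficients depend affinely on $\xi\in\mathbb R^q$.

**Theorem 4.4.** *Let $m=q^p+pq+1$ and $0<\rho\le1/m$. For each case of Assumption 4.3 there is a two-player game on $m$ links with the following properties. The link costs have nonnegative coefficients, the robust costs are convex, and every $K$-approximate reformulation at $w=\mathbf 1/m$ has a size $N$ satisfying (4.1).*

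*Proof.* Consider case (a). Using an orthonormal basis of $\mathbf 1^\perp$, write the projection of $v\in\mathbb R^m$ onto $\mathbf 1^\perp$ as a pair $(Z(v),y(v))$. Here $Z(v)\in(\mathbb R^q)^{\otimes p}$ and $y(v)=(y_1(v),\dots,y_p(v))\in\mathbb R^{pq}$. Define $t$ by
$$\begin{aligned}x^\top t(v)={}&\gamma\,(\mathbf 1^\top x)\big(\mathbf 1^\top v+(\mathbf 1^\top v)^p\big)+\alpha\langle Z(x),Z(v)\rangle+\beta\langle y(x),y(v)\rangle\\&+\langle Z(x),y_1(v)\otimes\dots\otimes y_p(v)\rangle,\end{aligned}$$
where $\alpha=\kappa/(\rho q^{p/2})$ and $\kappa=(\rho/\sqrt p)^p$.

The first term is constant on feasible flows. In the coordinates $(Z(x),y(x))$, the Hessian of $x^\top t(x+w+\delta)$ has the form
$$\begin{pmatrix}2\alpha I&H_1\\H_1^\top&2\beta I+H_2\end{pmatrix},$$
where $H_1,H_2$ are bounded over all feasible $x,w,\delta$, independently of $\beta$. For large $\beta$ it is positive definite, so $\tilde f$ is convex. A large $\gamma$ then makes all coefficients of $t$ nonnegative.

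Let $w=\mathbf 1/m$, and let $x_Z$ be the vector of total flow 1 with coordinates $(Z,0)$. It lies in $\Omega$ when $Z$ is small. We have $f(x_Z)=f_*+\alpha|Z|^2$ for a constant $f_*$, and
$$\tilde f(x_Z)-f(x_Z)=\max_\delta\big\{\alpha\langle Z,Z(\delta)\rangle+\langle Z,y_1(\delta)\otimes\dots\otimes y_p(\delta)\rangle\big\}.$$
The maximum of the second term alone is $\kappa\|Z\|_\otimes$, and it is attained with $Z(\delta)=0$. Since $|Z|\le q^{p/2}\|Z\|_\otimes$, the premium lies between $\kappa\|Z\|_\otimes$ and $2\kappa\|Z\|_\otimes$.

Let $\hat f$ satisfy (2.1), and put
$$\mathcal C=\{Z:x_Z\in\Omega,\ \hat f(x_Z)\le f_*+\varepsilon\}.$$
This is an affine section of the epigraph, so it has a lift of size $N$. Since $\alpha|Z|^2$ is nonnegative and of second order, every small enough $\varepsilon>0$ gives
$$\frac{\varepsilon}{3Ka\kappa}\,\mathcal B\subseteq\mathcal C\subseteq\frac\varepsilon{a\kappa}\,\mathcal B.$$
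Theorem 4.1(b), applied with $3K$, yields (4.1).

In case (b), replace $y_p(v)$ by $\xi$ in the last term of the definition of $t$, and replace $p$ by $p-1$ in the first term and in $\kappa$. The rest of the proof is unchanged. □

**Remark.** Since $\rho\le1/m$, all perturbed flows $w+\delta$ are nonnegative at $w=\mathbf 1/m$. The theorem therefore holds whether or not that constraint is part of the uncertainty set. The factor $K$ refers to the premium and not to the total cost, and the costs constructed are nonseparable.

### 4.3 Interval Uncertainty

A quadratic form whose coefficients vary in intervals, evaluated on a Euclidean perturbation, leads to the matrix cube problem. For $B=(B_1,\dots,B_m)\in(\mathbb S^q)^m$, let
$$\operatorname{val}(B)=\max_{\xi\in[-1,1]^m}\lambda_{\max}\Big(\sum_i\xi_iB_i\Big)=\max_{|u|=1}\sum_i|u^\top B_iu|.$$
A convex set $\mathcal C$ is a *$K$-relaxation for rank $\mu$* if it contains all the tuples $(\xi_iuu^\top)_i$ with $\xi\in[-1,1]^m$ and $|u|=1$, and if $h_{\mathcal C}(B)\le K\operatorname{val}(B)$ whenever every $B_i$ has rank at most $\mu$.

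With $g_1,\dots,g_\mu$ independent standard Gaussians, define
$$\frac1{\vartheta(\mu)}=\min\Big\{\mathbb E\Big|\sum_{j=1}^\mu d_jg_j^2\Big|:\sum_j|d_j|=1\Big\}.\tag{4.3}$$
For example, $\vartheta(2)=\pi/2$. In dual form, the theorem of Ben-Tal and Nemirovski [3] says that
$$\{(Y_i)_i:-U\preceq Y_i\preceq U\text{ for all }i\text{ and some }U\text{ with }\operatorname{tr}U=1\}$$
is a $\vartheta(\mu)$-relaxation for rank $\mu$. This set has a lift of size $2mq$.

**Theorem 4.5.** *Fix $\mu\ge2$ and $1\le K<\vartheta(\mu)$. There is an integer $\Theta$ such that, for $m=\Theta q$ and all large $q$, every lift of a $K$-relaxation for rank $\mu$ has size at least $\exp(cq/\log^2q)$.*

*Proof.* Write $\vartheta=\vartheta(\mu)$, and let $d$ attain the minimum in (4.3). Let $X=(g_{ij})$ consist of $m\mu$ independent standard Gaussian vectors in $\mathbb R^q$. Put
$$B_i=\sum_jd_jg_{ij}g_{ij}^\top,\qquad h(X)=K\max\{\operatorname{val}(B),m/\vartheta\},\qquad h_0=Km/\vartheta.$$

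*The Gaussian value.* Let $0<\varepsilon<1$. For a fixed unit vector $u$, the variables $|u^\top B_iu|$ are independent and subexponential, with mean $1/\vartheta$. By Bernstein's inequality, their sum is at most $m/\vartheta+\varepsilon m$ throughout an $\varepsilon$-net of the sphere, except with probability at most $(3/\varepsilon)^qe^{-c\varepsilon^2m}$. Choose $\Theta$ so that this is at most $\varepsilon^4$.

Let $\Gamma=\sum_j|d_j|\,\|\sum_ig_{ij}g_{ij}^\top\|_{\rm op}$. On the unit ball, $\sum_i|u^\top B_iu|$ is at most $\Gamma$ and is $2\Gamma$-Lipschitz in $u$. The usual bound on the norm of a Gaussian matrix gives $\|\Gamma\|_4\le Cm$. Therefore
$$\|h-h_0\|\le C_0\varepsilon m,\tag{4.4}$$
where $C_0$ does not depend on $\varepsilon$.

*The planting.* Let $y=(u,j_1,\dots,j_m)$ have independent components, with $u$ uniform on $\{\pm q^{-1/2}\}^q$ and each $j_i$ uniform on $\{1,\dots,\mu\}$. Put $\beta_{ij}=\mu-1$ if $j=j_i$, and $\beta_{ij}=-1$ otherwise. Under $\nu_y$, let the $g_{ij}$ be independent with laws $N(0,I+\beta_{ij}uu^\top)$. Put
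$$\xi_i=\operatorname{sgn}d_{j_i},\qquad\phi_y(X)=\sum_i\xi_i\,u^\top B_iu.$$
The integral of $P_\tau\langle g_{ij},u\rangle^2$ under $\nu_y$ is $1+e^{-2\tau}\beta_{ij}$. Averaging over the $j_i$ gives
$$\mathbb E_y\int P_\tau\phi_y\,d\nu_y\ge m(2e^{-2\tau}-1).\tag{4.5}$$

*Quietness.* The Hermite generating function of $N(0,I+\beta uu^\top)$ is $\exp(\beta\langle\cdot,u\rangle^2/2)$. The components of degree $2k$ of two such laws therefore have inner product $\binom{2k}k(\beta\beta'/4)^k\langle u,u'\rangle^{2k}$. Multiplying over $i,j$ yields
$$\langle L_y,L_{y'}\rangle=\sum_{k=0}^Db_k\langle u,u'\rangle^{2k},\qquad\text{where}\quad\sum_kb_kz^k=\prod_{i,j}(1-\beta_{ij}\beta_{ij}'z)^{-1/2}.$$
For $|z|\le1/(2\mu^2)$, the modulus of the product is at most
$$\exp\Big(\tfrac12\operatorname{Re}z\sum_{i,j}\beta_{ij}\beta'_{ij}+Cm|z|^2\Big).$$
The $m$ variables $\sum_j\beta_{ij}\beta_{ij}'$ are independent, bounded and centered. By Hoeffding's lemma, the expected modulus is at most $\exp(Cm|z|^2)$.

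For $1\le k\le m/(4\mu^4)$, Cauchy's formula on the circle $|z|=\sqrt{k/m}$ gives $\mathbb E|b_k|\le(Cm/k)^{k/2}$. Also $\mathbb E\langle u,u'\rangle^{2k}\le(2k/q)^k$. Thus the $k$th term has expected absolute value at most $(C\sqrt{km}/q)^k$. Since $m=\Theta q$, the planting is $D$-quiet for $D=\lfloor cq\rfloor$.

*Conclusion.* Suppose that a $K$-relaxation has a lift of size $N$. The affine function $h(X)-\langle B,\cdot\rangle$ is nonnegative on it. By Lemma 2.1, $h-\phi_y$ has a factorization of order $N+1$, and clearly $|\phi_y|\le h$. Substituting (4.4) and (4.5) into (3.4) gives
$$2e^{-2\tau}-1\le K/\vartheta+2C_0\varepsilon+C(N+1)^2e^{-cq/\log^2q}.$$
Since $K<\vartheta$, we can fix $\tau$ and $\varepsilon$ at the outset so that the left side exceeds $K/\vartheta+2C_0\varepsilon$. The bound on $N$ follows. □

## 5 Conclusions

The conic reformulation of robust Nash-Cournot games does not extend, with polynomial size, to general nonseparable polynomial costs. Known cubic costs already require nearly exponential size for any constant-factor approximation of the premium, and so do uncertain quadratic costs. For interval uncertainty of fixed rank, the relaxation of Ben-Tal and Nemirovski has the best constant attainable below nearly exponential size.

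Two gaps remain. Theorems 4.1 and 4.2 differ by logarithmic factors in the exponent. They also match only for Gaussian tensors: in the worst case, the best ratio we know for polynomial size is about $q^{(p-2)/2}$ [4], against our lower bound $q^{(p-2)/4-o(1)}$. It would also be of interest to compare these bounds with those for polyhedral lifts, studied for matrices in [9].

## References

[1] A.S. Bandeira, D. Kunisky and A.S. Wein, Computational hardness of certifying bounds on constrained PCA problems, in *Proceedings of ITCS*, 2020.

[2] B. Barak, S. Hopkins, J. Kelner, P.K. Kothari, A. Moitra and A. Potechin, A nearly tight sum-of-squares lower bound for the planted clique problem, *SIAM J. Comput.* 48 (2019) 687–735.

[3] A. Ben-Tal and A. Nemirovski, On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty, *SIAM J. Optim.* 12 (2002) 811–833.

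[4] V. Bhattiprolu, M. Ghosh, V. Guruswami, E. Lee and M. Tulsiani, Weak decoupling, polynomial folds and approximate optimization over the sphere, in *Proceedings of FOCS*, 2017.

[5] V. Bhattiprolu, V. Guruswami and E. Lee, Sum-of-squares certificates for maxima of random tensors on the sphere, in *Proceedings of APPROX/RANDOM*, 2017.

[6] J. Briët, D. Dadush and S. Pokutta, On the existence of 0/1 polytopes with high semidefinite extension complexity, *Math. Program.* 153 (2015) 179–199.

[7] J. Briët, O. Regev and R. Saket, Tight hardness of the non-commutative Grothendieck problem, *Theory Comput.* 13 (2017).

[8] A. Eskenazis and P. Ivanisvili, Polynomial inequalities on the Hamming cube, *Probab. Theory Related Fields* 178 (2020) 235–287.

[9] H. Fawzi, On polyhedral approximations of the positive semidefinite cone, arXiv:1811.09649.

[10] S. Gharibian, C. Hecht and D. Rudolph, Semidefinite extension complexity of the separable set, with applications to approximate disentanglers, arXiv:2609.09033.

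[11] J. Gouveia, P.A. Parrilo and R.R. Thomas, Lifts of convex sets and cone factorizations, *Math. Oper. Res.* 38 (2013) 248–264.

[12] D. Han, H.K. Lo, J. Sun and H. Yang, Second-order cone reformulation and the price of anarchy of a robust Nash-Cournot game, *Pac. J. Optim.* 6 (2010) 211–226.

[13] A.W. Harrow, A. Natarajan and X. Wu, Limitations of semidefinite programs for separable states and entangled games, *Comm. Math. Phys.* 366 (2019) 423–468.

[14] M.B. Hastings, Classical and quantum algorithms for tensor principal component analysis, *Quantum* 4 (2020) 237.

[15] J.W. Helton, I. Klep, S. McCullough and M. Schweighofer, Dilations, linear matrix inequalities, the matrix cube problem and beta distributions, *Mem. Amer. Math. Soc.* 257 (2019).

[16] S.B. Hopkins, P.K. Kothari, A. Potechin, P. Raghavendra, T. Schramm and D. Steurer, The power of sum-of-squares for detecting hidden structures, in *Proceedings of FOCS*, 2017.

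[17] P.K. Kothari and A.D. Lin, Exponential lower bounds on semidefinite programming relaxations for CSPs, arXiv:2612.02300.

[18] D. Kunisky, A.S. Wein and A.S. Bandeira, Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio, arXiv:1907.11636.

[19] J.R. Lee, P. Raghavendra and D. Steurer, Lower bounds on the size of semidefinite programming relaxations, in *Proceedings of STOC*, 2015.

[20] R. Nishimura, S. Hayashi and M. Fukushima, Semidefinite complementarity reformulation for robust Nash equilibrium problems with Euclidean uncertainty sets, *J. Global Optim.* 53 (2012) 107–120.

[21] A. Potechin and G. Rajendran, Machinery for proving sum-of-squares lower bounds on certification problems, arXiv:2011.04253.

[22] P. Raghavendra, S. Rao and T. Schramm, Strongly refuting random CSPs below the spectral threshold, in *Proceedings of STOC*, 2017.

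[23] J.A. Tropp, An introduction to matrix concentration inequalities, *Found. Trends Mach. Learn.* 8 (2015) 1–230.

[24] A.S. Wein, A. El Alaoui and C. Moore, The Kikuchi hierarchy and tensor PCA, in *Proceedings of FOCS*, 2019.

[25] F.B. Weissler, Two-point inequalities, the Hermite semigroup, and the Gauss-Weierstrass semigroup, *J. Funct. Anal.* 32 (1979) 102–121.

[26] *Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence*, preprint, arXiv:2612.35578.
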